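\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,natbib}

\def\vh{{\bm h}}
\def\vw{{\bm w}}
\def\vy{{\bm y}}
\def\vx{{\bm x}}
\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\vp{{\bm p}}
\def\vn{{\bm n}}
\def\vm{{\bm m}}
\def\mW{{\bm W}}
\def\mH{{\bm H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Interpretation of the Theorems}

\title{Twice the Width:\\ The Cost of Mixup When Classes Outnumber Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher, Meng and Papyan (2024) derived the optimal last-layer features for mixup when the classifier is a simplex equiangular tight frame, which takes about one dimension per class. We ask what mixup costs when there are far more classes than dimensions, and show that it costs exactly a factor of two in width. Consider their unconstrained features model with $C$ classes, and let $B=(C\lambda_{\mW}\lambda_{\mH})^{-1/2}$ be the logit scale that weight decay permits. For fixed $d$, standard training in dimension $d$ and mixup in dimension $2d$ both have optimal value $(\log C-\frac{d-1}{2}\log B)_++O(\log\log B)$, while mixup in dimension $2d-1$ has a strictly worse exponent. This holds for every Beta mixing distribution, with no assumption on the classifier. When $k$ examples are mixed, fitting the same number of classes takes exactly $k$ times the width. The geometry also changes. Classifiers spread evenly over a sphere, the many-class form of Neural Collapse, are asymptotically no better than guessing under mixup. In even dimension $d\ge4$, the optimal rate is attained on an explicit surface of dimension $d/2-1$.
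\end{abstract}

\section{Introduction}

Take a balanced classification task with $C$ classes, and a network whose logits are $\mW\vh$, where $\vh\in\R^d$ is the last-layer feature and $\mW\in\R^{C\times d}$ has rows $\vw_1,\dots,\vw_C$. We call $d$ the width. If $d\ge C-1$, cross-entropy training tends to arrange the rows as a simplex equiangular tight frame (ETF). This is part of Neural Collapse \citep{papyan}, which is usually analyzed by treating the features as free variables \citep{mixon,fang}. If $C$ is much larger than $d$, there is no room for a simplex, and the known optimal configurations spread over a sphere instead \citep{lu,jiang}.

\subsection{Mixup}

Mixup \citep{zhang} trains on convex combinations of two examples, labelled by the same combination of their one-hot labels. It is convenient to allow $k\ge1$ examples. Draw classes $I=(I_1,\dots,I_k)$ independently and uniformly, and independently draw a probability vector $\lambda=(\lambda_1,\dots,\lambda_k)$ from a distribution $D_\lambda$. The target is
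\[
\vy_I^\lambda=\sum_{a=1}^k\lambda_a\vy_{I_a},
\]
where $\vy_i$ is the one-hot label of class $i$. Standard training is $k=1$ and mixup is $k=2$. Our only assumption on $D_\lambda$ is that $\E\log(1/\lambda_{\min})<\infty$, where $\lambda_{\min}=\min_a\lambda_a$. Every Beta or Dirichlet distribution satisfies it.

\subsection{Problem Statement}

\citet{fisher} introduced an unconstrained features model for mixup and found its optimal features, assuming that $\mW$ is a simplex ETF. In that regime mixup and standard training can share a classifier, because any two vertices of a simplex can be made the two largest logits. On a densely populated sphere, only nearby points have this property. We therefore ask:

\begin{quote}
\textit{When classes far outnumber dimensions, how much wider must the last layer be for mixup to reach the loss that standard training reaches at the same weight decay?}
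\end{quote}

Weight decay is essential to the question. Without it, width $2k$ fits all $k$-sparse targets, however many classes there are \citep{zucchet}. That fact leaves open whether mixup costs two extra dimensions, a factor of two, or much more.

\subsection{Contributions}

\paragraph{An Exact Exchange Rate} We determine the optimal value of the model of \citet{fisher} in every fixed even width, for all $C$, up to a doubly logarithmic error. It follows that the least width at which mixup matches standard training of width $d\ge2$ is $2d$. For $k$-way mixup in widths divisible by $k$, we locate the sharp threshold for the number of classes that can be fitted. The corresponding factor is $k$.

\paragraph{The Geometry of the Classifier} We give an explicit classifier that attains these rates, and we show that the spherical configurations of standard training fail under mixup in every fixed width.

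\subsection{Results Summary}

Table~\ref{tab} lists the exponents. None of them depends on $D_\lambda$. The paper is theoretical, and all proofs are in Appendix~\ref{app}.

\begin{table}[h]
\centering
\caption{Sharp exponents in fixed width $d\ge 2k$, with $d$ divisible by $k$.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Standard & Mixup & $k$-way mixup\\
\midrule
Classes that can be fitted & $B^{(d-1)/2}$ & $B^{(d-2)/4}$ & $B^{(d-k)/(2k)}$\\
Critical value of $\lambda_{\mW}\lambda_{\mH}$ & $C^{-\frac{d+3}{d-1}}$ & $C^{-\frac{d+6}{d-2}}$ & $C^{-\frac{d+3k}{d-k}}$\\
Dimension of the surface carrying our classifier & $d-1$ & $d/2-1$ & $d/k-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Unconstrained features model for mixup with many classes}

\subsection{Theoretical characterization of the optimal loss}

Let $\vh_I^\lambda\in\R^d$ be the feature assigned to the target $\vy_I^\lambda$. For weight decay parameters $\lambda_{\mW},\lambda_{\mH}>0$, define
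\begin{equation}\label{eq:ufm}
\cL_k(d)=\inf_{\mW,\,\vh_I^\lambda}\ \E_{I,\lambda}\Big[\CE\big(\mW\vh_I^\lambda,\vy_I^\lambda\big)+\frac{\lambda_{\mH}}2\|\vh_I^\lambda\|^2\Big]+\frac{\lambda_{\mW}}2\|\mW\|_F^2 .
\end{equation}
For $k=2$ this is the objective of \citet{fisher}. Taking $\mW=0$ amounts to guessing and gives the value $\log C$. Since $\mW$ and the features can be rescaled inversely, the weight decay parameters matter only through
\[
B=(C\lambda_{\mW}\lambda_{\mH})^{-1/2}.
\]
This is how large $\|\vw_i\|\|\vh\|$ can be at constant cost. Throughout, $C\ge2$ and $B\ge16$. Constants in $O(\cdot)$ depend on $d$, $k$ and $D_\lambda$, but never on $C$ or $B$.

\begin{theorem}\label{thm:main}
Mixup needs exactly twice the width of standard training, in the following sense.

1) \textbf{Width $2d$ suffices:} For every $d\ge1$, both $\cL_1(d)$ and $\cL_2(2d)$ equal
\[
\Big(\log C-\frac{d-1}{2}\log B\Big)_++O(\log\log B).
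\]

2) \textbf{Width $2d-1$ does not:} If $d\ge2$ and $C\ge B^{(d-1)/2}$, then
\[
\cL_2(2d-1)\ \ge\ \cL_1(d)+\frac14\log B-O(\log\log B).
\]
\end{theorem}

For general $k$ we determine when the targets can be fitted. Let $\Ent(\lambda)=-\sum_a\lambda_a\log\lambda_a$. This is the loss of a perfect prediction when the $k$ classes are distinct.

\begin{theorem}\label{thm:k}
Fix $d\ge k\ge1$ and $\gamma>0$, and let $B\to\infty$ with $\log C/\log B\to\gamma$.

1) \textbf{Below the threshold:} If $\gamma<\frac12(\lfloor d/k\rfloor-1)$, then $\cL_k(d)\to\E\Ent(\lambda)$.

2) \textbf{Above the threshold:} If $\gamma>\frac12(d/k-1)$, then $\liminf\cL_k(d)/\log C>0$.
\end{theorem}

In particular, standard training in width $d\ge2$ has threshold $(d-1)/2$, and the least width in which $k$-way mixup reaches that threshold is $kd$. The two theorems are proved in Appendices~\ref{app:main} and~\ref{app:k}.

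\begin{remark}
An informal count explains the exponent. A feature must give the logits $k$ sharp peaks of comparable height. One of its $d$ coordinates sets the sharpness, and $k-1$ balance the heights. The remaining $d-k$ locate the peaks, each to precision $B^{-1/2}$. This distinguishes $B^{(d-k)/2}$ tuples, or $B^{(d-k)/(2k)}$ classes. The lower bounds show that no classifier beats this count, however irregular it is.

One might expect a lopsided mixture to be cheaper, since its feature could spend most coordinates on the heavier class. The theorems rule this out: a fixed $99{:}1$ mixture has the same exponent as an even one. The lower bounds also apply to actual networks. On balanced data, any network with logits $\mW\vh$ and $\E\|\vh\|^2\cdot\frac1C\|\mW\|_F^2\le B^2$ has expected cross-entropy at least $\cL_k(d)-1$, because after rescaling its two penalties sum to at most $1$.
\end{remark}

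The error term in Theorem~\ref{thm:main} cannot be improved in general, as the plane shows.

\begin{proposition}\label{prop:plane}
If $C\ge\log B$, then $\cL_2(2)\le\log C-\frac12\log\log B+O(1)$.
\end{proposition}

So in width two, with enough classes, mixup improves on guessing by an amount of order $\log\log B$, whereas standard training improves on it by about $\frac12\log B$.

\subsection{A classifier that attains the optimal rate}

Let $r=\lfloor d/k\rfloor-1\ge1$. Index the classes by grid points $(t,\vu)\in[0,1]\times[0,1]^{r-1}$ and set
\begin{equation}\label{eq:w}
\vw(t,\vu)=\big(t,\,t^2,\dots,t^{2k-1},\ t^{2k}+\|\vu\|^2,\ \vu,\,t\vu,\dots,t^{k-1}\vu\big)\in\R^{k(r+1)},
\end{equation}
padded with zeros to length $d$. Given $k$ points $(t_a,\vu_a)$ with distinct $t_a$, let $\vp$ be the vector polynomial of degree less than $k$ with $\vp(t_a)=\vu_a$. Then
\begin{equation}\label{eq:F}
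F(t,\vu)=\prod_{a=1}^k(t-t_a)^2+\|\vu-\vp(t)\|^2
\end{equation}
is an affine function of $\vw(t,\vu)$. It is nonnegative and vanishes exactly at the $k$ points. The feature is a large multiple of the coefficient vector of $-F$, plus a small term that encodes $\lambda$.

For mixup in even width $d$, the surface (\ref{eq:w}) has dimension $d/2-1$. A classifier that fills the $(d-1)$-dimensional sphere fails, even without weight decay.

\begin{proposition}\label{prop:sphere}
Fix $d\ge2$ and $k=2$, and let $C\to\infty$. Suppose that the rows of $\mW$ have equal norms and that their directions equidistribute on the sphere. Then, for any features, the expected mixup cross-entropy is at least $(1-o(1))\log C$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:props}.

\section{Related work}

The model (\ref{eq:ufm}) with $k=2$ is due to \citet{fisher}, whose analysis assumes $d\ge C-1$ and a simplex ETF classifier. Mixtures of more than two examples are studied by, among others, \citet{chidambaram}.

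For one-hot labels and many classes, \citet{lu} obtain the uniform distribution on the sphere as $C\to\infty$. \citet{jiang} describe the finite optimizers as softmax codes, and \citet{alcala} classify these codes for $d+2\le C\le2d$. The case $k=1$ of our theorems is included as the benchmark for mixup.

The closest results for soft labels concern the softmax bottleneck \citep{yang}. Using neighborly polytopes \citep{gale}, \citet{zucchet} show that width $2k$ is necessary and sufficient for representing all targets that are uniform on $k$ classes, when norms are unrestricted. They also give a robust construction with an extra factor $\log(C/k)$ in width. In the related problem of top-$k$ retrieval, \citet{wang} obtain the same value $2k$, and \citet{bangachev} show that width of order $k\log(C/k)$ is necessary and sufficient for the largest possible order of margin. At margin $1/B$, the packing bound of \citet{weller} is $\binom Ck\le(1+B)^d$, which corresponds to the exponent $d/k$. These results concern worst-case representation. We treat the regularized average loss with arbitrary mixing weights, and obtain the exponent $(d-k)/(2k)$ from both sides when $k$ divides $d$.

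Our tools come from convex geometry. The map (\ref{eq:w}) extends the moment curve, and \citet{kalai} used sums of squares to build neighborly embeddings of manifolds. Their embedding of an $r$-manifold handles every $k$-tuple in dimension $2k(k-1)r$. Ours only has to handle most tuples. In the lower bound, adding a unit normal to a boundary point is the device of \citet{dudley} and \citet{bronshteyn}. Our covering lemma is in the spirit of \citet{ewald}, who covered the boundary of a convex body by caps in order to control the segments lying in it.

\section{Conclusion}

When classes far outnumber dimensions, mixup halves the effective width of the last layer, and $k$-way mixup divides it by $k$. The factor does not depend on the mixing distribution, and attaining it requires a classifier that is not spread over the sphere.

Three questions remain open. When $k$ does not divide $d$, we only bound the exponent between $\frac12(\lfloor d/k\rfloor-1)$ and $\frac12(d/k-1)$. For $k\ge3$ we locate the threshold, but not the value of the loss above it. Finally, our constants depend on $d$, so the results do not cover widths that grow with $C$.

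\appendix

\section{Theoretical Model}\label{app}

Write $T=\log B$, so that $\log T>1$. Let $\mu$ be the uniform distribution on the classes. For a set $Q\subset\R^d$, we write $\mu(Q)$ for the fraction of classes with $\vw_i\in Q$. Multiply $\mW$ by $\sqrt{C\lambda_{\mW}}$ and divide the features by the same number. The objective in (\ref{eq:ufm}) becomes
\begin{equation}\label{eq:norm}
\E\Big[\CE\big(\mW\vh_I^\lambda,\vy_I^\lambda\big)+\frac{\|\vh_I^\lambda\|^2}{2B^2}\Big]+\frac{\sigma^2}2,\qquad\sigma^2=\E_{i\sim\mu}\|\vw_i\|^2 .
\end{equation}
We use this form throughout.

\subsection{The loss of the explicit classifier}

\begin{lemma}\label{lem:upper}
Let $d\ge k$ and $r=\lfloor d/k\rfloor-1$. Then
\[
\cL_k(d)\le(\log C-rT/2)_++O(\log T).
\]
If $B\to\infty$ with $\log C/T\to\gamma\in(0,r/2)$, then $\limsup\cL_k(d)\le\E\Ent(\lambda)$.
\end{lemma}

\begin{proof}
If $r=0$ or $B$ is bounded, then $\mW=0$ proves the claim. So let $r\ge1$ and let $B$ be large. Put
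\[
N=\min\big\{\lceil C^{1/r}\rceil,\ \lceil\sqrt B\,T^{-8k}\rceil\big\},\qquad J=\lceil C/N^r\rceil,\qquad\eta=T^{-2}.
\]
Place the classes on the grid $\{1/N,\dots,N/N\}^r$, with at most $J$ at each point, and define their vectors by (\ref{eq:w}). Since $N^r\le2^rC$, each grid point has mass $O(N^{-r})$.

Call a tuple \emph{separated} if its first coordinates $t_1,\dots,t_k$ differ pairwise by at least $\eta$. This fails with probability $O(\eta+1/N)$. When it fails we take $\vh=0$ and pay $\log C\le\log J+r\log N$.

For a separated tuple, the Lagrange basis polynomials at $t_1,\dots,t_k$ have coefficients $O(\eta^{1-k})$. Hence $\vp$ is $O(\eta^{1-k})$-Lipschitz on $[0,1]$, and the function $F$ in (\ref{eq:F}) has coefficients $O(\eta^{2-2k})$. Expanding the squares gives
\[
F=(t^{2k}+\|\vu\|^2)-2\langle\vp(t),\vu\rangle+(\text{a polynomial in $t$ of degree less than }2k),
\]
so $F$ is affine in $\vw(t,\vu)$.

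Let $(t,\vu)$ be a grid point outside the tuple, and let $t_a$ be the node nearest to $t$. The other nodes are at least $\eta/2$ away from $t$. Therefore
\[
|t-t_a|\le(2/\eta)^{k-1}\sqrt F,\qquad
\|\vu-\vu_a\|\le\sqrt F+O(\eta^{1-k})\,|t-t_a| .
\]
Since $(t,\vu)$ is at distance at least $1/N$ from $(t_a,\vu_a)$, it follows that $F(t,\vu)=\Omega(\eta^{4k-4}/N^2)$.

Let $\ell$ be the polynomial of degree less than $k$ with $\ell(t_a)=\log(\lambda_a+1/T)$. Its coefficients are $O(T^{2k})$. Choose $\vh$ so that the logits equal
\[
\ell(t)-N^2T^{10k}F(t,\vu)
\]
up to an additive constant. This expression is $\log(\lambda_a+1/T)$ at the $a$-th point of the tuple. At every other grid point it is at most $O(T^{2k})-\Omega(T^{2k+8})\le-\log(N^rT)$. Its exponentials therefore sum over the classes to at most $J(1+(k+1)/T)$, and the cross-entropy is at most $\log J+\Ent(\lambda)+(k+1)/T$.

We have $\|\vw_i\|=O(1)$ and $\|\vh\|=O(N^2T^{14k})=O(B/T^2)$. After replacing $(\mW,\vh)$ by $(\mW/T,T\vh)$, both penalties in (\ref{eq:norm}) are $O(T^{-2})$. Since $\log N\le T$, we obtain
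\[
\cL_k(d)\le\log J+\E\Ent(\lambda)+O\Big(\frac1T+\frac{\log N}{N}\Big).
\]
The first claim follows from $\log J\le(\log C-rT/2)_++O(\log T)$. In the setting of the second claim, $N\to\infty$ and eventually $J=1$.
\end{proof}

\subsection{A covering lemma}

The next lemma bounds the number of essentially different simplices that can lie almost flat against the boundary of a convex set. A point has $0$-dimensional volume $1$.

\begin{lemma}\label{lem:cover}
Let $1\le k\le d$, $R\ge2$ and $0<\nu\le1$, and let $P\subset\R^d$ be a compact convex set of diameter at most $2d$. Consider a finite family of pairs $(S,\psi)$. In each pair, $S\subset P$ is a simplex with $k$ vertices and $(k-1)$-dimensional volume at least $\nu$, and $\psi$ is an affine function with
\[
\psi\ge0\text{ on }P,\qquad\psi\le1\text{ on }S,\qquad\|\nabla\psi\|\le R .
\]
The family can be split into $O(\nu^{-1}R^{(d-k)/2}\log R)$ parts such that $\psi=O(1)$ on $S'$ whenever $(S,\psi)$ and $(S',\psi')$ lie in the same part. The constants depend only on $d$ and $k$.
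\end{lemma}

\begin{proof}
The members with $\|\nabla\psi\|<1$ form one part. Sort the others into $O(\log R)$ ranges $\delta^{-2}\le\|\nabla\psi\|<2\delta^{-2}$, where $R^{-1/2}\le\delta\le1$. It suffices to split one range into $O(\nu^{-1}\delta^{k-d})$ parts.

For a member $(S,\psi)$, let $\vn=-\nabla\psi/\|\nabla\psi\|$. For $\vm\in S$ and $\vv\in P$,
\begin{equation}\label{eq:support}
\langle\vn,\vv-\vm\rangle=\frac{\psi(\vm)-\psi(\vv)}{\|\nabla\psi\|}\le\delta^2 .
\end{equation}
Let $S^\circ$ consist of the points of $S$ whose barycentric coordinates are all at least $1/(2k)$. It is a copy of $S$ scaled by $1/2$. Call $S^\circ+\vn$ the \emph{lift} of the member, and call two members \emph{neighbors} if their lifts are at distance at most $2\delta$. Choose a maximal collection of members, the \emph{leaders}, no two of which are neighbors. Assign every member to a neighboring leader. This defines the parts.

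\textbf{Number of parts.} Let $K$ be the Minkowski sum of $P$ and the unit ball. Every lift lies in $K$, and by (\ref{eq:support}) each of its points is within $\delta^2\le\delta$ of $\partial K$. The $\delta$-neighborhoods of the leaders' lifts are disjoint, and each has volume $\Omega(\nu\delta^{d-k+1})$. They all lie within $2\delta$ of $\partial K$. That region has volume $O(\delta)$, because $K$ is convex and has bounded diameter. So there are $O(\nu^{-1}\delta^{k-d})$ leaders.

\textbf{Members of one part.} Suppose that $(S,\psi)$ and $(S',\psi')$ are neighbors, and choose $\vm\in S^\circ$ and $\vm'\in S'^\circ$ with $\|(\vm+\vn)-(\vm'+\vn')\|\le2\delta$. Applying (\ref{eq:support}) to both members gives $\langle\vn-\vn',\vm-\vm'\rangle\ge-2\delta^2$. Expanding the square then gives
\begin{equation}\label{eq:close}
\|\vm-\vm'\|^2+\|\vn-\vn'\|^2\le8\delta^2 .
\end{equation}
In particular, all the normals in a part are within $O(\delta)$ of each other.

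Now let $(S,\psi)$ and $(S',\psi')$ be any members of one part. Suppose that some $\vm'\in S'^\circ$ is within $O(\delta)$ of a point $\vm\in P$ with $\psi(\vm)=O(1)$. By (\ref{eq:support}) for $(S',\psi')$,
\[
\psi(\vm')-\psi(\vm)=\|\nabla\psi\|\big(\langle\vn-\vn',\vm-\vm'\rangle+\langle\vn',\vm-\vm'\rangle\big)\le2\delta^{-2}\cdot O(\delta^2)=O(1).
\]
Since $\psi$ is nonnegative at the vertices of $S'$, its value at each vertex is at most $2k\psi(\vm')$. So $\psi=O(1)$ on $S'$.

We use this observation twice, with (\ref{eq:close}) supplying $\vm$ and $\vm'$ each time. Taking $\vm\in S$ shows that $\psi=O(1)$ on the leader's simplex. Taking $\vm$ in the leader's simplex then shows that $\psi=O(1)$ on every simplex of the part.
\end{proof}

\subsection{From coverings to the loss}

Fix $\mW$ and define
\[
z_{\vh}(\vx)=\langle\vh,\vx\rangle-\log\E_{i\sim\mu}e^{\langle\vh,\vw_i\rangle}-\frac{\|\vh\|^2}{2B^2},\qquad\Phi(\vx)=\max_{\vh}z_{\vh}(\vx).
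\]
The function $\Phi$ is convex, and it is nonnegative because $z_0=0$. Minimizing (\ref{eq:norm}) over the features gives
\begin{equation}\label{eq:gain}
\log C-\E\,\Phi\Big(\sum_a\lambda_a\vw_{I_a}\Big)+\frac{\sigma^2}2 .
\end{equation}
Since $\E_{i\sim\mu}e^{z_{\vh}(\vw_i)}\le1$, every nonempty set $A$ of classes satisfies
\begin{equation}\label{eq:mass}
\min_{i\in A}z_{\vh}(\vw_i)\le\log\frac1{\mu(A)} .
\end{equation}
In particular $\Phi(\vw_i)\le\log C$. Also, $z_{\vh}(\vx)$ is $B^{-2}$-strongly concave in $\vh$. Comparing its maximizer with $\vh=0$ shows that the maximizer satisfies
\begin{equation}\label{eq:hnorm}
\|\vh\|^2\le2B^2\Phi(\vx).
\end{equation}

For lower bounds on $\cL_k(d)$ we may assume that (\ref{eq:gain}) is at most $\log C$, and we do so from now on.

\begin{lemma}\label{lem:tame}
We have $\sigma^2=O(T)$ and $\E_{i\sim\mu}\Phi(\vw_i)^2=O(T^2)$.
\end{lemma}

\begin{proof}
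Tile $\R^d$ by cubes of side $1/B$, and let $Q_i$ be the cube containing $\vw_i$. Keeping only the classes in $Q_i$ in the definition of $z_{\vh}$ gives
\[
z_{\vh}(\vw_i)\le\log\frac1{\mu(Q_i)}+\frac{\sqrt d\,\|\vh\|}B-\frac{\|\vh\|^2}{2B^2}\le\log\frac1{\mu(Q_i)}+\frac d2 .
\]
For $u\ge0$, the ball of radius $e^{u/(2d)}$ about the origin meets $O(B^de^{u/2})$ cubes. Its complement has mass at most $\sigma^2e^{-u/d}$. Hence
\[
\mu\{i:\mu(Q_i)<e^{-u}\}\le\sigma^2e^{-u/d}+O(B^de^{-u/2}).
\]
Integrating this tail bound gives $(\E\,\Phi(\vw_i)^2)^{1/2}=O(T+\log(1+\sigma))$. By convexity, the same bound holds for the expectation in (\ref{eq:gain}). Since (\ref{eq:gain}) is at most $\log C$, we get $\sigma^2=O(T+\log(1+\sigma))$. Both claims follow.
\end{proof}

Call a class $i$ \emph{tame} if $\|\vw_i\|\le T^2$ and $\Phi(\vw_i)\le T^2$. Call a tuple tame if all its classes are tame. By Lemma~\ref{lem:tame}, a tuple is tame with probability $1-O(T^{-2})$.

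Now fix $\lambda$ with $\lambda_{\min}>0$, and average over the orderings of its entries:
\[
G(I)=\frac1{k!}\sum_{\pi}\Phi\Big(\sum_a\lambda_{\pi(a)}\vw_{I_a}\Big).
\]
By exchangeability, $\E_IG(I)$ is the expectation in (\ref{eq:gain}) conditional on $\lambda$. By convexity, $G(I)\le\frac1k\sum_a\Phi(\vw_{I_a})\le\log C$. Lemma~\ref{lem:tame} and the Cauchy--Schwarz inequality give, for any set $E$ of tuples,
\begin{equation}\label{eq:discard}
\E[G\,\mathbf 1_E]=O(1)\qquad\text{whenever }\PP(E)=O(T^{-2}).
\end{equation}

For a tame tuple $I$ and a permutation $\pi$, let $z_{I,\pi}$ be the function $z_{\vh}$ that attains $\Phi$ at $\sum_a\lambda_{\pi(a)}\vw_{I_a}$. It has three properties. First, $z_{I,\pi}\le\Phi\le T^2$ at every tame class. Second, $\Phi\ge0$ gives $\sum_a\lambda_{\pi(a)}(T^2-z_{I,\pi}(\vw_{I_a}))\le T^2$. Third, (\ref{eq:hnorm}) gives $\|\nabla z_{I,\pi}\|\le\sqrt2BT$. Define
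\[
M=\frac{k!\,T^2}{\lambda_{\min}},\qquad\psi_I=\frac1M\sum_\pi\big(T^2-z_{I,\pi}\big).
\]
The three properties imply
\begin{equation}\label{eq:psi}
\psi_I\ge0\text{ at all tame classes},\qquad\psi_I(\vw_{I_a})\le1\text{ for all }a,\qquad\|\nabla\psi_I\|\le B .
\end{equation}
The single function $\psi_I$ controls the optimal features for all orderings of $\lambda$. This is the reason the exponent does not depend on the mixing weights.

Let $c_0=c_0(d,k)$ be a sufficiently large constant. Call a set of tame tuples \emph{coherent} if $\psi_I(\vw_{I'_a})\le c_0$ for all $I,I'$ in the set and all $a$.

\begin{lemma}\label{lem:entropy}
If a set $E$ of tame tuples can be partitioned into $N$ coherent sets, then
\[
\E[G\,\mathbf 1_E]\le\PP(E)\Big(\frac1k\log N+O(\log M)\Big)+1 .
\]
\end{lemma}

\begin{proof}
Fix one coherent set, and let $D$ be the set of vectors $\vw_i$ of the classes that occur in it. For $I$ in this set and any $\pi$, the function $T^2-z_{I,\pi}$ takes values in $[0,c_0M]$ on $D$.

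Choose a simplex of maximal volume with vertices in $D$, working within the affine hull of $D$. By Cramer's rule, every point of $D$ has barycentric coordinates in $[-1,1]$. Cut the range of each coordinate into intervals of length $1/((d+1)c_0M)$. This partitions the classes occurring in the coherent set into $O(M^{d+1})$ cells. On each cell, all of the functions $z_{I,\pi}$ above vary by at most $1$.

Split the coherent set into groups according to the cells $A_1,\dots,A_k$ that contain $I_1,\dots,I_k$. By (\ref{eq:mass}), we have $z_{I,\pi}(\vw_{I_a})\le1+\log(1/\mu(A_a))$ for every $\pi$. Averaging over $\pi$ gives each position the weight $1/k$. A group has probability $p\le\prod_a\mu(A_a)$, so on that group
\[
G(I)\le1+\frac1k\sum_a\log\frac1{\mu(A_a)}\le1+\frac1k\log\frac1p .
\]
Over all coherent sets there are $N'=O(NM^{k(d+1)})$ groups, and their probabilities sum to $\PP(E)$. By Jensen's inequality,
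\[
\sum p\log\frac1p\le\PP(E)\log\frac{N'}{\PP(E)}\le\PP(E)\log N'+1 .
\]
The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
We show that, for $k\in\{1,2\}$ and every width $d\ge k$,
\begin{equation}\label{eq:lower}
\cL_k(d)\ge\log C-\frac{d-k}{2k}\,T-O(\log T).
\end{equation}
Part 1 follows from (\ref{eq:lower}), Lemma~\ref{lem:upper} and $\cL_k\ge0$. Part 2 follows from part 1 and from (\ref{eq:lower}) in width $2d-1$, because $\frac{2d-3}4=\frac{d-1}2-\frac14$.

Fix $\lambda$. It is enough to partition all tuples, apart from a set of probability $O(T^{-2})$, into $B^{(d-k)/2}T^{O(1)}$ coherent sets. Indeed, (\ref{eq:discard}) and Lemma~\ref{lem:entropy} then give
\[
\E_IG(I)\le\frac{d-k}{2k}\,T+O\Big(\log T+\log\frac1{\lambda_{\min}}\Big).
\]
Averaging over $\lambda$ and substituting in (\ref{eq:gain}) yields (\ref{eq:lower}).

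\textbf{Case:} $k=1$.

Shrink $\R^d$ by the factor $T^2$, and let $P$ be the convex hull of the tame vectors. By (\ref{eq:psi}), Lemma~\ref{lem:cover} applies to the pairs $(\{\vw_{I_1}\},\psi_I)$, with $\nu=1$ and $R=BT^2$. It gives the required partition of the tame tuples.

\textbf{Case:} $k=2$.

Two vectors may be very close together, so we first localize. Consider the $O(T)$ scales $s=2^j/B$ with $j\ge0$ and $s\le4T^2$. At scale $s$, take the half-open cubes of side $2s$ with corners in $s\mathbb Z^d$. Every point lies in $2^d$ of them. Assign each tame pair to the smallest scale $s\ge\|\vw_{I_1}-\vw_{I_2}\|$, and to a cube of that scale that contains both vectors.

Summing over the cubes of all scales gives $\sum_Q\mu(Q)=O(T)$. The pairs assigned to a cube $Q$ have probability at most $\mu(Q)^2$. So the pairs assigned to cubes with $\mu(Q)<T^{-3}$ have total probability $O(T^{-2})$, and we discard them. Only $O(T^4)$ cubes remain.

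Fix one of these cubes. If $s=1/B$, its pairs form a single coherent set, by (\ref{eq:psi}). Otherwise each of its pairs spans a segment of length greater than $s/2$. Rescale $\R^d$ by $1/s$, and let $P$ be the convex hull of the tame vectors in the cube. Lemma~\ref{lem:cover} applies to these segments and the functions $\psi_I$, with $\nu=1/2$ and $R=4BT^2$. It gives $B^{(d-2)/2}T^{O(1)}$ coherent sets. Summing over the remaining cubes completes the partition.
\end{proof}

\subsection{Proof of Theorem \ref{thm:k}}\label{app:k}

\begin{proof}
For part 1, the $k$ classes are distinct with probability tending to $1$, and then the cross-entropy is at least $\Ent(\lambda)$. Lemma~\ref{lem:upper} gives the matching upper bound.

For part 2, fix $\varepsilon>0$ with $\gamma>\frac{d-k}{2k}+\varepsilon$, and let $B$ be large. We find a constant fraction of tuples whose simplices, after a small perturbation and an affine change of coordinates, are not too thin.

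Let $\bm\xi$ be uniform in the ball of radius $1/B$ and independent of $i\sim\mu$. Define the measure
\[
\tilde\mu(Q)=\PP(i\text{ is tame and }\vw_i+\bm\xi\in Q).
\]
It has density $O(B^d)$. The ball $K_0$ of radius $T^2+1$ has $\tilde\mu(K_0)\ge1/2$.

Given a convex body $K_j$, John's theorem provides affine coordinates in which $K_j$ contains the unit ball and lies in the concentric ball of radius $d$. Suppose that, in these coordinates, some slab of half-width $B^{-\varepsilon}$ contains more than a fraction $1/(2k)$ of the $\tilde\mu$-mass of $K_j$. Then let $K_{j+1}$ be the intersection of $K_j$ with that slab. Otherwise stop. Each step multiplies the volume by $O(B^{-\varepsilon})$, so
\[
\tfrac12(2k)^{-j}\le\tilde\mu(K_j)\le O(B^dT^{2d})\cdot\big(O(B^{-\varepsilon})\big)^j .
\]
For large $B$ this is false at $j=\lceil2d/\varepsilon\rceil$. The process therefore stops earlier, at a body $K$ whose mass is bounded below by a positive constant depending only on $d$, $k$ and $\varepsilon$.

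Draw $k$ independent points from $\tilde\mu$ conditioned on $K$, and use the John coordinates of $K$. The predecessors of each point lie in a hyperplane. By the stopping rule, with probability at least $1/2$ every point after the first is at distance at least $B^{-\varepsilon}$ from the affine hull of its predecessors. The simplex they span then has volume at least $\nu=B^{-\varepsilon(k-1)}/(k-1)!$.

Let $E$ be the set of tame tuples $I$ whose vectors can each be moved by at most $1/B$, in the original coordinates, so as to span such a simplex $S_I\subset K$. The set $E$ does not depend on $\lambda$, and $\PP(E)\ge\frac12\tilde\mu(K)^k$ is bounded away from zero.

Let $P$ be the set of points of $K$ within original distance $1/B$ of the convex hull of the tame vectors. Fix $\lambda$. By (\ref{eq:psi}), the function $(\psi_I+1)/3$ is nonnegative on $P$ and at most $1$ on $S_I$. It varies by $O(BT^2)$ on $K$, so its gradient in the John coordinates has norm $O(BT^2)$. Lemma~\ref{lem:cover} therefore splits $E$ into
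\[
B^{(d-k)/2+\varepsilon(k-1)}\,T^{O(1)}
\]
parts. These parts are coherent, because moving a vertex back to its original position changes $\psi_I$ by at most $1$. Since $G\le\log C$ everywhere, Lemma~\ref{lem:entropy} gives
\[
\log C-\E_IG(I)\ \ge\ \PP(E)\Big(\log C-\Big(\frac{d-k}{2k}+\varepsilon\Big)T-O(\log M)\Big)-1 .
\]
Average over $\lambda$, using $\E\log M=O(\log T)$. By the choice of $\varepsilon$, the right-hand side is at least a positive constant times $\log C$. The claim follows from (\ref{eq:gain}).
\end{proof}

\subsection{Proofs of Propositions \ref{prop:plane} and \ref{prop:sphere}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
We may assume that $B$ is large. Put $L=\lfloor T/4\rfloor\le C$. Divide the classes into levels $l=1,\dots,L$ of size at most $2C/L$, and give the classes of level $l$ the vector $(4^l,16^l)$. For a pair whose higher level is $j$, take $\vh=(2\cdot4^{-j},-16^{-j})\log L$. The logit of level $l$ is then
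\[
z_l=4^{l-j}\,(2-4^{l-j})\log L .
\]
Thus $z_j=\log L$, and $z_l<0$ for $l>j$. For $l<j$ we have $0\le z_l\le\frac12\log L$, and these logits sum to at most $\log L$. The inequality $e^z\le1+ze^z$ gives $\sum_le^{z_l}\le2L+\sqrt L\log L\le3L$. The exponentials of the logits therefore sum over the classes to at most $6C$.

Both classes of the pair have nonnegative logits. Each position in the pair has logit $\log L$ with probability at least $1/2$, independently of $\lambda$. So the expected cross-entropy is at most $\log(6C)-\frac12\log L$. Finally, $\max\|\vh\|\cdot\max\|\vw_i\|\le2\cdot16^L\log L\le B$. After rescaling, the two penalties in (\ref{eq:norm}) sum to at most $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sphere}]
Scale the rows to unit length, and put $\vx=\lambda_1\vw_{I_1}+\lambda_2\vw_{I_2}$. Fix $\varepsilon>0$. Under the limiting distribution, $\|\vx\|<1$ almost surely. So there is $\rho<1$ such that $\PP(\|\vx\|\le\rho)\ge1-\varepsilon$ for all large $C$.

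Every cap $\{\vw:\langle\vn,\vw\rangle\ge\rho\}$ with $\|\vn\|=1$ contains one of finitely many fixed open caps. For large $C$, all such caps therefore have mass at least some $c=c(\rho,d)>0$. If $\|\vx\|\le\rho$, then for every $\vh$ the cross-entropy is
\[
\log\sum_ie^{\langle\vh,\vw_i\rangle}-\langle\vh,\vx\rangle\ \ge\ \log(cC)+\rho\|\vh\|-\langle\vh,\vx\rangle\ \ge\ \log(cC).
\]
Cross-entropy is nonnegative, so its expectation is at least $(1-\varepsilon)\log(cC)$ for large $C$. Since $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

\end{document}
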